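# Intermediate Gradient Methods for Smooth Convex Problems with a Faulty Inexact Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Intermediate Gradient Method of Devolder, Glineur and Nesterov reaches accuracy $\epsilon$ with $O(M_\epsilon)$ calls to a $(\delta,L)$-oracle, where $M_\epsilon=\sqrt\kappa+\sigma^2$, $\kappa=LR^2/\epsilon$ and $\sigma=R\sqrt{L\delta}/\epsilon$. This guarantee requires every answer to satisfy the oracle inequalities. We allow an adaptive adversary to replace any $K$ answers by arbitrary ones.

In every norm, $O(M_\epsilon+K\sqrt{M_\epsilon})$ calls then suffice. If the wrong answers are still lower bounds, $O(M_\epsilon+K)$ calls suffice. In the Euclidean case, every method needs $\Omega(M_\epsilon+K(1+\sigma))$ calls. We attain this bound up to a constant factor outside a boundary zone of the parameters, and up to a factor $\exp(O(\sqrt{\ln 2\kappa}))$ everywhere. In particular, for $\delta=0$ the fast gradient complexity $O(\sqrt\kappa)$ survives $\kappa^{1/2-\eta}$ arbitrary answers, for every fixed $\eta>0$.

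## 1 Introduction

The subject of this paper is the problem

$$f^*=\min_{x\in Q}f(x).\tag{1.1}$$

Here $Q$ is a closed convex subset of a finite-dimensional space $E$ with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The function $f:Q\to\mathbb R$ is closed and convex, and has a minimizer $x^*$.

We are given a prox-function $d$, continuous and $1$-strongly convex on $Q$, with $\min_Qd=d(x_0)=0$. We are also given $R>0$ such that $d(x^*)\le R^2/2$. In the *Euclidean case*, the norm is Euclidean and $d(x)=\frac12\|x-x_0\|^2$.

### 1.1 Inexact and faulty oracle

Called at $y\in Q$, a first-order oracle returns a value and a vector. We identify this *answer* with the affine function $\ell(x)=f_y+\langle g_y,x-y\rangle$.

**Definition 1** An answer $\ell$ at $y$ is *correct* if

$$\ell(x)\le f(x)\le \ell(x)+\frac L2\|x-y\|^2+\delta\quad\text{for all }x\in Q,\tag{1.2}$$

and *faulty* otherwise. A $(\delta,L,K)$*-oracle* gives at most $K$ faulty answers in any run. It is *one-sided* if all its answers satisfy the left inequality in (1.2).

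For $K=0$ this is the $(\delta,L)$-oracle of [3]. Faulty answers are not flagged, and their size is unrestricted. The function $f$ is fixed in advance. Each answer may depend on $f$ and on the whole past, including the earlier random draws of the method.

A method knows $L,\delta,R$ and $K$. It *solves* (1.1) if it returns $y\in Q$ with $f(y)-f^*\le\epsilon$ with probability at least $2/3$. Unless stated otherwise, $\epsilon>0$, $2\delta\le\epsilon\le LR^2$, and

$$\kappa=\frac{LR^2}{\epsilon},\qquad\sigma=\frac{R\sqrt{L\delta}}{\epsilon},\qquad M_\epsilon=\sqrt\kappa+\sigma^2 .$$

The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a dependence is indicated.

### 1.2 First-order methods with unreliable information

Devolder, Glineur and Nesterov [4, Theorem 2] prove that their Intermediate Gradient Method (IGM) satisfies

$$f(y_k)-f^*\le\frac{Ld(x^*)+\delta\sum_{i\le k}B_i}{\sum_{i\le k}\alpha_i}$$

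for admissible coefficients $\alpha_i,B_i$. With their switching policy, for any $M\ge\theta\ge1$, a total of $O(M)$ calls gives

$$f(y)-f^*\le\frac{LR^2}{M\theta}+\theta\delta.\tag{1.3}$$

The resulting complexity $O(M_\epsilon)$ is optimal in the high-dimensional Euclidean case.

Later work covers stochastic noise [5], Hölder gradients [8], relative errors [19], optimized methods [20] and dependence on the dimension [16]. Accuracies that vary between calls are treated in [3, 18], where they enter through a weighted sum. These analyses constrain every answer, either surely or through its distribution. One arbitrary answer makes their bounds void.

For $\delta=0$, one can repeat each call $2K+1$ times and take the majority, at total cost $O((K+1)\sqrt\kappa)$. For $\delta>0$ even this remedy is unavailable, because correct answers need not agree.

A budget of lies is a classical model in searching [17]. The closest result in convex optimization known to us is that of van Erven, Sachs, Koolen and Kotłowski [6]. They show that $K$ outliers change the online regret from order $\sqrt T$ to order $\sqrt T+K$. That result involves no acceleration. Its lower bound concerns changing losses, whereas here one fixed function may be queried repeatedly.

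### 1.3 How much can be saved?

We prove the following bounds on the number of oracle calls.

| Setting | Calls | Result |
|---|---|---|
| Any norm | $O(M_\epsilon+K\sqrt{M_\epsilon})$ | Corollary 1 |
| Any norm, one-sided oracle | $O(M_\epsilon+K)$ | Theorem 2 |
| Euclidean, any integer $j\ge1$ | $O\big(\sigma^2+2^{16j}(\sqrt\kappa+K\sigma)+\kappa^{1/(2j)}K\big)$ | Theorem 3 |
| Euclidean, every method | $\Omega\big(M_\epsilon+K(1+\sigma)\big)$ | Theorem 4 |

In particular, the whole trade-off (1.3) remains valid when $\sqrt M$ answers are arbitrary.

Several ingredients come from earlier work.

- The alternative between a short step and a deep cut, combined with a search for the level, comes from accelerated level methods [9, 11, 12]. Our version is closest to [11].
- The cuts are processed by dual averaging [15].
- Discarding contradictory pairs is the device of [2], and backtracking in a search is that of [7].
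- Section 3 uses inexact proximal steps in the style of [13], and the accumulated regularization of [1, 10].

### 1.4 Organization

Section 2 develops a fault-tolerant intermediate method for general norms. Section 3 builds long Euclidean steps that are expensive to falsify. Section 4 proves the lower bound. Section 5 compares the results with existing methods and states what remains open.

## 2 A fault-tolerant intermediate method

### 2.1 Testing a level

It is useful to work with objects slightly more general than oracle answers.

**Definition 2** A $(\gamma,\Lambda)$*-step* at $x\in Q$ is a triple $(\ell,w,U)$, with $\ell$ affine, $w\in Q$ and

$$U\le\ell(u)+\frac\Lambda2\|u-x\|^2+\gamma\quad\text{for all }u\in Q.\tag{2.1}$$

It is *correct* for $f$ if $\ell\le f$ on $Q$ and $f(w)\le U$.

Any oracle answer $\ell$ at $x$ gives a $(\delta,L)$-step: let $w$ minimize $\ell+\frac L2\|\cdot-x\|^2+\delta$ over $Q$, and let $U$ be the minimal value. A correct answer gives a correct step.

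Fix $\theta\ge1$. For an accuracy $0<\omega\le\Lambda R^2$, put $P=\Lambda R^2/\omega$ and

$$\vartheta=\min\{\theta,\sqrt P\},\quad m=m(\omega)=\max\Big\{\frac P\theta,\sqrt P\Big\},\quad r=\frac R{\sqrt m},\quad\tau_k=\max\Big\{\frac2{k+1},\frac1\vartheta\Big\}.$$

Then $1\le\vartheta\le m$ and $\Lambda r^2/\vartheta=\omega$. Moreover,

$$\sqrt c\,m(\omega)\le m(\omega/c)\le c\,m(\omega)\quad\text{for }c\ge1.\tag{2.2}$$

Let $Q_R=\{u\in Q:d(u)\le R^2/2\}$. This set contains $x^*$ and has diameter at most $2R$.

The following test keeps a stack of steps. We denote the point and the value of its entry at height $k$ by $w_k$ and $U_k$.

**Algorithm 1** $\mathrm{Test}(t,\omega,H,J)$

Start with an empty stack, $z=x_0$ and $s=0\in E^*$. Repeat:

1. Let $k$ be the height of the stack and $\tau=\tau_{k+1}$. Obtain a step $(\ell,w,U)$ at $x=\tau z+(1-\tau)w_k$. For $k=0$, we have $\tau=1$ and $x=z$.
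2. Perform the first applicable action.
   - *Pop.* If $k\ge1$ and $\ell(w_k)>U_k$, discard both the new step and the top entry.
   - *Push.* If $\ell(u)\le t$ for some $u\in Q$ with $\|u-z\|\le r$, put the new step on the stack.
   - *Cut.* Choose $g$ with $\|g\|_*\le1$ such that $\langle g,z-u\rangle\ge r$ whenever $u\in Q$ and $\ell(u)\le t$. Set $s:=s+g$ and $z:=\arg\min_{u\in Q_R}\{d(u)+r\langle s,u\rangle\}$.
3. If the height equals $\lceil2\vartheta\rceil+H$, return the list of the top $H+1$ entries. If there have been more than $J$ cuts, stop and *reject*.

The vector $g$ exists by separation of $\{u\in Q:\ell(u)\le t\}$ from the ball of radius $r$ around $z$. If that set is empty, take $g=0$.

**Lemma 1** Suppose that $F$ steps of the test are incorrect, and that $F_0$ of them violate $\ell\le f$.

(a) Every entry at a height $k\ge2\vartheta$ satisfies $U_k\le t+\omega+\theta\gamma$.

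(b) If $J\ge m+6F_0\sqrt m$ and the test rejects, then $f^*>t$.

(c) The test uses at most $\bar k+2F+J+1$ steps, where $\bar k$ is the final height.

*Proof.* (a) We show that every entry, correct or not, satisfies

$$U_k-t\le\Lambda r^2\tau_k+\vartheta\gamma.\tag{2.3}$$

A push on the empty stack gives $U_1\le t+\Lambda r^2/2+\gamma$ by (2.1). For a push with $k\ge1$, apply (2.1) at $\tau u+(1-\tau)w_k$. Since $\ell(w_k)\le U_k$, we get

$$U_{k+1}-t\le(1-\tau)(U_k-t)+\tfrac12\Lambda r^2\tau^2+\gamma .$$

From $\tau\ge1/\vartheta$ we obtain $(1-\tau)\vartheta+1\le\vartheta$. From $1/\tau_k\ge1/\tau-1/2$ and $1-\tau\le(1-\tau/2)^2$ we obtain $(1-\tau)\tau_k\le\tau-\tau^2/2$. This proves (2.3) by induction. Finally, $\tau_k=1/\vartheta$ for $k\ge2\vartheta$.

(b) Let $g_1,\dots,g_T$ be the cuts, and let $z_i$ be the value of $z$ just before cut $i$. Put

$$\psi_i=\min_{u\in Q_R}\Big\{d(u)+r\sum_{l\le i}\langle g_l,u-z_l\rangle\Big\}.$$

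The minimum defining $\psi_{i-1}$ is attained at $z_i$. Strong convexity therefore gives $\psi_i\ge\psi_{i-1}-r^2/2$. As $\psi_0=0$, evaluation at $x^*$ yields

$$r\sum_{i\le T}\langle g_i,z_i-x^*\rangle\le\tfrac12R^2+\tfrac12r^2T.$$

Assume that $f^*\le t$. If the step behind cut $i$ has $\ell\le f$, then $\ell(x^*)\le t$, so the $i$-th term of the sum is at least $r$. Any other term is at least $-2R\ge r-3R$. Hence $r^2T-3F_0Rr\le R^2/2+r^2T/2$, that is, $T\le m+6F_0\sqrt m$. So the test does not reject.

(c) If both steps discarded in a pop were correct, we would have $\ell(w_k)\le f(w_k)\le U_k$. The discarded pairs are disjoint, so there are at most $F$ pops. There are then at most $\bar k+F$ pushes, and at most $J+1$ cuts. □

### 2.2 The general method

**Algorithm 2** Fault-tolerant IGM, with parameters $M\ge\theta\ge1$ and $K$

1. Obtain $10K+1$ steps at $x_0$. Let $\mathcal L$ consist of the $9K+1$ steps with the smallest values $U$, and let $\bar U$ be the largest value in $\mathcal L$. Set $\Gamma=\Lambda R^2/2$ and $a=\bar U-\Gamma-\gamma$.
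2. While $\Gamma>\Lambda R^2/(M\theta)$:
   - Put $\omega=\Gamma/3$ and run $\mathrm{Test}(a+\omega,\omega,9K,m+6K\sqrt m)$.
   - If the test rejects, set $a:=a+\omega$. Otherwise replace $\mathcal L$ by the returned list.
   - Set $\Gamma:=2\Gamma/3$.
3. Output the point $w$ of a uniformly random member of $\mathcal L$.

**Theorem 1** In any run with at most $K$ incorrect steps, Algorithm 2 uses $O(M+K\sqrt M)$ steps. All but at most $K$ of the $9K+1$ members of its final list satisfy

$$f(w)-f^*\le\frac{\Lambda R^2}{M\theta}+\theta\gamma.\tag{2.4}$$

*Proof.* We maintain the invariant

$$a\le f^*,\qquad U\le a+\Gamma+\theta\gamma\ \text{ for all members of }\mathcal L.$$

Among the initial steps, at least $K+1$ have $U\ge\bar U$, and one of these is correct. Applying (2.1) to it at $x^*$ gives $\bar U\le f^*+\Lambda R^2/2+\gamma$. Thus the invariant holds initially.

A rejection preserves the invariant by Lemma 1(b), since $a+\Gamma$ is unchanged. A returned list preserves it by Lemma 1(a). At the end, each correct member of $\mathcal L$ has $f(w)\le U\le f^*+\Gamma+\theta\gamma$, which implies (2.4).

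By Lemma 1(c), a test costs at most $5m+17K\sqrt m$ steps. By (2.2), $m$ grows by a factor of at least $\sqrt{3/2}$ from one test to the next. In the last test $P<3M\theta$, so $m\le3M$. Summing the two geometric series gives the step count. □

For any $\epsilon>0$ with $\epsilon\ge2\gamma$, the choice

$$M=\max\Big\{1,\sqrt{\frac{2\Lambda R^2}{\epsilon}},\frac{4\Lambda R^2\gamma}{\epsilon^2}\Big\},\qquad\theta=\min\Big\{M,\frac{\epsilon}{2\gamma}\Big\}\tag{2.5}$$

makes each term on the right of (2.4) at most $\epsilon/2$. For $\gamma=0$ we read $\theta=M$. Taking $(\gamma,\Lambda)=(\delta,L)$ gives the following result.

**Corollary 1** With a $(\delta,L,K)$-oracle and any $M\ge\theta\ge1$, Algorithm 2 attains (1.3) with probability at least $8/9$ in $O(M+K\sqrt M)$ calls. In particular, it solves (1.1) in $O(M_\epsilon+K\sqrt{M_\epsilon})$ calls.

**Remark 1** With $\theta=1$, every accuracy above $\delta$ is reachable, as in [4]. Only the last line of Algorithm 2 is random, and for $K=0$ the method is deterministic.

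### 2.3 Variant for a one-sided oracle

A one-sided oracle arises when all answers satisfy (1.2) with varying accuracies, of which at most $K$ exceed $\delta$. Rejections are then always reliable, which permits backtracking.

**Theorem 2** With a one-sided $(\delta,L,K)$-oracle, problem (1.1) can be solved in $O(M_\epsilon+K)$ calls.

*Proof.* Take $(\gamma,\Lambda)=(\delta,L)$ and the parameters (2.5). Run line 1 of Algorithm 2. Its list contains a correct step, so $a\le f^*\le\bar U\le a+LR^2$.

Put $\omega_i=2^i\epsilon/4$ and $m_i=m(\omega_i)$. Let $I\ge0$ be the least index with $8\omega_I\ge LR^2$. We have $m_0\le2M$, so $\sum_{i\le I}m_i=O(M)$ by (2.2). Set $H_0=9K$ and $H_i=\lceil m_i\rceil$ for $i\ge1$.

Start at scale $I$. A *visit* to scale $i$ repeats $\mathrm{Test}(a+\omega_i,\omega_i,H_i,m_i)$ under the following rules.

- After a rejection, increase $a$ by $\omega_i$.
- After eight rejections in this visit, go back to scale $i+1$.
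- When a list is returned, go to scale $i-1$. If $i=0$, stop instead and output the point of a uniformly random member of the list.

Lemma 1(b) applies with $F_0=0$, so $a\le f^*$ throughout. In particular, eight rejections at scale $I$ are impossible. Since $\theta\delta\le2\omega_0$, Lemma 1(a) shows that every entry at height at least $2\vartheta$ in a test at scale $i$ satisfies

$$U\le a+4\omega_i.\tag{2.6}$$

Hence every correct member of the final list is an $\epsilon$-solution, and the success probability is at least $8/9$.

It remains to count the calls. Let $\varrho_i$ be the number of moves back from scale $i$ to scale $i+1$, with $\varrho_{-1}=\varrho_I=0$. Such a move proves that $f^*>a+8\omega_i=a+4\omega_{i+1}$, where $a$ is the value at the start of the visit. As $a$ never decreases, (2.6) shows that every member of the most recent list from scale $i+1$ is incorrect. Different moves back refer to different lists. Therefore $\sum_{i<I}m_{i+1}\varrho_i\le K$.

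Scale $i$ is visited at most $1+\varrho_i+\varrho_{i-1}$ times, and $m_i\le2m_{i+1}$. So the sum of $m_i$ over all tests is $O(M+K)$.

By Lemma 1(c), a test at a scale $i\ge1$ with $F$ incorrect steps costs $O(m_i+F)$. The same is true at scale $0$, unless the final stack contains a correct entry at height at least $2\vartheta$. In that case (2.6) gives $f^*\le a+4\omega_0$, so at most three more rejections can occur. Hence there are at most four such tests, each of cost $O(M+K)$. The numbers $F$ sum to at most $K$, and $M=O(M_\epsilon)$. □

## 3 Long steps in the Euclidean case

The term $K\sqrt M$ becomes smaller if Algorithm 2 makes fewer and longer steps. Such steps help only if falsifying one costs the adversary about as many answers as computing it costs the method.

To achieve this, we search for a point at which *every correct answer certifies the long step by itself*. We query that point many times and draw one certificate at random. The search is protected by the same construction at a smaller scale.

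Throughout this section the norm is Euclidean. A *$\mu$-quadratic* is a quadratic function with Hessian $\mu I$.

### 3.1 Certificates from a single answer

A *record* is a tuple $(w,p,U,e)\in Q\times E\times\mathbb R\times\mathbb R_+$. It is *correct* if

$$f(w)\le U,\qquad f(u)\ge U-e+\langle p,u-w\rangle\quad\text{for all }u\in Q.$$

Its *residual* for a convex quadratic $h$ is

$$\rho_h=\big(\|p+\nabla h(w)\|^2+16Le\big)^{1/2}.$$

Given $h$, an answer $\ell$ at $y$ *generates* the record

$$w=\arg\min_Q\Big\{\ell+\frac L2\|\cdot-y\|^2+h\Big\},\qquad p=L(y-w)-\nabla h(w),$$

$$e=\frac L2\|w-y\|^2+\delta,\qquad U=\ell(w)+e.$$

The optimality condition for $w$ says that $\ell(u)\ge\ell(w)+\langle p,u-w\rangle$ on $Q$. Thus a correct answer generates a correct record. With $\Delta_0=4\sqrt{L\delta}$, every generated record satisfies

$$\rho_h\le3L\|w-y\|+\Delta_0.\tag{3.1}$$

**Lemma 2** Let $h$ be a $\mu$-quadratic with $0<\mu\le8L$, and let $\bar x$ minimize $\Phi=f+h$ over $Q$. Let $(w,p,U,e)$ be a correct record with residual $\rho$ for $h$.

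(a) We have $\mu\|w-\bar x\|\le\rho$.

(b) Every correct answer at $w$ generates a record with residual at most $6\rho+3\Delta_0$ for $h$.

*Proof.* Put $\pi=\|p+\nabla h(w)\|$. Correctness gives, for $u\in Q$,

$$\Phi(u)\ge\Phi(w)-e-\pi\|u-w\|+\frac\mu2\|u-w\|^2.\tag{3.2}$$

(a) Let $t=\|w-\bar x\|$. Combining (3.2) at $\bar x$ with $\Phi(w)\ge\Phi(\bar x)+\mu t^2/2$ gives $\mu t^2\le\pi t+e$. Multiply by $2\mu$ and use $2\pi\mu t\le\pi^2+\mu^2t^2$. This yields $\mu^2t^2\le\pi^2+2\mu e\le\rho^2$.

(b) Let $w'$ be the point of the new record and $t=\|w'-w\|$. By (1.2) and the strong convexity of the problem defining $w'$, we have $\Phi(w')\le\Phi(w)-Lt^2/2+\delta$. With (3.2), this gives $Lt^2/2\le\pi t+e+\delta$. Hence $(Lt-\pi)^2\le\rho^2+2L\delta$, and so $Lt\le2\rho+\sqrt{2L\delta}$. Now apply (3.1). □

Fix $n=2^b$, where $b\ge1$ is an integer. For $i\ge0$, put

$$\mu_i=\frac{8L}{n^{2i}},\qquad\Delta_i=2^{15i}\Delta_0,\qquad\gamma_i=\frac{2\Delta_i^2}{\mu_i},\qquad T_i=(2^{12}n)^i.$$

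Given a $\mu_i$-quadratic $h$ and $x\in Q$, call a record *admissible for* $(h,x)$ if

$$\rho_h\le\tfrac12\mu_i\|w-x\|+\Delta_i.\tag{3.3}$$

This condition can be checked without calling the oracle.

**Lemma 3** Let $h$ be a $\nu$-quadratic with $0\le\nu\le\mu_i/4$, and put $\lambda=\mu_i-\nu$. A record admissible for $(h+\frac\lambda2\|\cdot-x\|^2,x)$ yields a $(\gamma_i,\mu_i)$-step at $x$. If the record is correct, this step is correct for $f+h$.

*Proof.* Put $g=p+\nabla h(w)$, $\tilde U=U+h(w)$ and $\tilde\ell(u)=\tilde U-e+\langle g,u-w\rangle$. We take the step $(\tilde\ell,w,\tilde U)$. The assertion about correctness follows from the convexity of $h$.

Let $\rho$ be the residual in (3.3) and $t=\|w-x\|$. Since $\lambda\le8L$,

$$\min_{u\in E}\Big\{\tilde\ell(u)+\frac\lambda2\|u-x\|^2\Big\}=\tilde U-e+\frac{\lambda t^2}2-\frac{\|g+\lambda(w-x)\|^2}{2\lambda}\ge\tilde U+\frac{\lambda^2t^2-\rho^2}{2\lambda}.$$

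We have $\rho^2\le\mu_i^2t^2/2+2\Delta_i^2$ and $\lambda\ge3\mu_i/4$. The right side is therefore at least $\tilde U-\gamma_i$. As $\lambda\le\mu_i$, inequality (2.1) follows. □

### 3.2 The recursive procedure

We use the usual Fast Gradient Method (FGM), written in terms of $(\gamma,\Lambda)$-steps. It starts from $v_0=z_0\in Q$. For $k\ge1$, it puts $\tau=2/(k+1)$, obtains a step $(\ell,w,U)$ at $\tau z_{k-1}+(1-\tau)v_{k-1}$, and sets

$$v_k=w,\qquad z_k=\arg\min_Q\Big\{\ell+\frac{\tau\Lambda}2\|\cdot-z_{k-1}\|^2\Big\}.$$

The next estimate is the standard one, as in [3].

**Lemma 4** If all steps are correct for a function $\Phi$ with minimizer $\bar x$ on $Q$, then $\Phi(v_k)-\Phi(\bar x)\le2\Lambda\|v_0-\bar x\|^2/k^2+k\gamma$.

*Proof.* Put $E_k=\Phi(v_k)-\Phi(\bar x)$. Apply (2.1) at $\tau z_k+(1-\tau)v_{k-1}$, and use the strong convexity of the problem defining $z_k$. This gives

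$$E_k\le(1-\tau)E_{k-1}+\frac{\Lambda\tau^2}2\big(\|\bar x-z_{k-1}\|^2-\|\bar x-z_k\|^2\big)+\gamma.$$

Multiply by $(k+1)^2$, use $(1-\tau)(k+1)^2=k^2-1$, and sum. □

The following procedure takes a $\mu_i$-quadratic $h$ and a point $x\in Q$. It always returns a record admissible for $(h,x)$.

**Algorithm 3** $\mathcal P_i(h,x)$

For $i=0$, call the oracle at $x$ and return the generated record. It is admissible by (3.1).

For $i\ge1$, put $\nu_s=4^s\mu_i$ and repeat the following *attempt* until it returns a record.

1. Set $h_0=h$ and $y_{-1}=x$. For $s=0,\dots,b-1$:
   - Run $k_s=2^{10+b-s}$ iterations of the FGM on $f+h_s$ from $y_{s-1}$. Obtain its $(\gamma_{i-1},\mu_{i-1})$-steps from $\mathcal P_{i-1}$ through Lemma 3.
   - Denote the result by $y_s$, and set $h_{s+1}=h_s+\frac{3\nu_s}2\|\cdot-y_s\|^2$.
2. Let $y_b$ be the point of the record returned by $\mathcal P_{i-1}(h_b,y_{b-1})$.
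3. Call the oracle $T_i/2$ times at $y_b$, and generate the records for $h$.
4. If at least $T_i/4$ of them are admissible for $(h,x)$, return a uniformly random admissible one.

Each $h_s$ is a $\nu_s$-quadratic and $\nu_b=\mu_{i-1}$, so all these calls are well defined. An attempt calls $\mathcal P_{i-1}$ at most $2^{11}n$ times.

**Lemma 5** Suppose that all records returned by $\mathcal P_{i-1}$ during an attempt are correct. Then every correct answer in line 3 generates an admissible record.

*Proof.* Write $\mu=\mu_i$ and $\Delta=\Delta_{i-1}$. Let $x_s^*$ minimize $f+h_s$ over $Q$. Put

$$D_{-1}=D=\|x-x_0^*\|,\qquad D_s=\|y_s-x_s^*\|\ \ (s\ge0),\qquad\beta_s=\nu_sD_s,\qquad B=\sum_{s=0}^{b-1}\beta_s .$$

Comparing the values of $f+h_{s+1}$ at $x_{s+1}^*$ and at $x_s^*$ shows that $\|y_s-x_{s+1}^*\|\le D_s$. In particular,

$$\|y_{s+1}-y_s\|\le D_{s+1}+D_s.\tag{3.4}$$

For $0\le s<b$, Lemma 4 and strong convexity give

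$$\frac{\nu_s}2D_s^2\le\frac{2\nu_bD_{s-1}^2}{k_s^2}+\frac{2k_s\Delta^2}{\nu_b}.$$

Multiply by $2\nu_s$ and take square roots:

$$\beta_s\le2^{-7}\beta_{s-1}+64\cdot2^{(s-b)/2}\Delta.$$

Summing, with $\beta_{-1}=\mu D/4$, gives $B\le2^{-7}(B+\mu D/4)+155\Delta$. Hence

$$B\le\frac{\mu D}{500}+160\Delta.\tag{3.5}$$

Let $\rho'$ be the residual for $h_b$ of the record in line 2. Lemma 2(a) gives $\beta_b\le\rho'$. By admissibility and (3.4), $\rho'\le\frac12\beta_b+2\beta_{b-1}+\Delta$. Therefore $\rho'\le4B+2\Delta$.

Since $\sum_{l=0}^s3\nu_l\le\nu_{s+1}$, inequality (3.4) also gives

$$\|\nabla h_b(y_b)-\nabla h(y_b)\|\le\sum_{s=0}^{b-1}3\nu_s\|y_b-y_s\|\le\sum_{s=0}^{b-1}\nu_{s+1}\|y_{s+1}-y_s\|\le5B+\beta_b.$$

So the residual of the same record for $h$ is at most $2\rho'+5B\le13B+4\Delta$.

Now take a record generated by a correct answer at $y_b$, with point $w$ and residual $\rho$ for $h$. By Lemma 2(b) and (3.5),

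$$\rho\le78B+27\Delta\le\frac{\mu D}3+2^{14}\Delta.$$

Lemma 2(a) gives $\mu D\le\mu\|w-x\|+\rho$. Consequently $\rho\le\frac12\mu\|w-x\|+2^{15}\Delta$, which is (3.3). □

**Lemma 6** Suppose that a method calls $\mathcal P_j$ at most $N'$ times and makes no other oracle calls. The expected number of incorrect records returned by $\mathcal P_j$ is at most $4K/T_j$. The expected number of oracle calls is at most $N'T_j+2^{15}nK$.

*Proof.* By Lemma 5, every unsuccessful attempt contains a faulty answer. Thus each call has at most $K+1$ attempts, and all counts below are bounded.

Over the whole run, let $C_i$ be the number of calls of $\mathcal P_i$, let $A_i$ be the number of their attempts, and let $W_i$ be the number of incorrect records they return. For $i\ge1$, let $F_i$ count the faulty answers in line 3 of $\mathcal P_i$. Let $F_0$ count those in $\mathcal P_0$. Then $\sum_iF_i\le K$.

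We have $W_0\le F_0$. For $i\ge1$, each draw is uniform among at least $T_i/4$ records, all fixed before the draw. Conditioning on the past and summing over the draws gives

$$\mathbb EW_i\le\frac{4\,\mathbb EF_i}{T_i}.\tag{3.6}$$

This proves the first assertion.

By Lemma 5, an unsuccessful attempt either receives an incorrect record from $\mathcal P_{i-1}$, or receives more than $T_i/4$ faulty answers in line 3. Hence

$$A_i\le C_i+W_{i-1}+4F_i/T_i.$$

Also, $C_{i-1}\le2^{11}nA_i$, that is, $T_{i-1}C_{i-1}\le T_iA_i/2$. Using (3.6), we get

$$T_{i-1}\mathbb EC_{i-1}+\tfrac12T_i\mathbb EA_i\le T_i\mathbb EA_i\le T_i\mathbb EC_i+2^{14}n\,\mathbb EF_{i-1}+4\,\mathbb EF_i.$$

The total number of oracle calls is $C_0+\frac12\sum_{i=1}^jT_iA_i$. Summing the last inequality over $i=1,\dots,j$ proves the second assertion. □

### 3.3 Choice of the parameters for a target accuracy

**Theorem 3** In the Euclidean case, for every integer $j\ge1$, problem (1.1) can be solved with

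$$O\Big(\sigma^2+2^{16j}\big(\sqrt\kappa+K\sigma\big)+\kappa^{1/(2j)}K\Big)$$

calls to a $(\delta,L,K)$-oracle.

*Proof.* Put $S=\max\{1,2^{32j+5}\sigma^2\}$, so that $\sqrt S=O(1+2^{16j}\sigma)$. If $\sqrt\kappa\le S$, then $M_\epsilon\le2S$, and Corollary 1 gives the claim.

Otherwise, let $n$ be the least power of two with $n^j\ge\sqrt\kappa/S$. Then

$$2\le n\le2\kappa^{1/(2j)},\qquad n^jS\le2^j\sqrt\kappa.$$

We run Algorithm 2 with the $(\gamma_j,\mu_j)$-steps obtained from $\mathcal P_j$ through Lemma 3, with $h=0$. These parameters satisfy

$$\frac{8S^2}{4^j}\le\frac{\mu_jR^2}\epsilon\le8S^2,\qquad\frac{\mu_j\gamma_jR^2}{\epsilon^2}=2^{30j+5}\sigma^2\le\frac S{4^j}.$$

Therefore $\gamma_j\le\epsilon/8$, and (2.5) applies with $M=O(S)$.

Give Algorithm 2 the fault budget $K'=\lfloor36K/T_j\rfloor$. Abort it if it asks for more than the $N'=O(S+K'\sqrt S)$ steps allowed by Theorem 1. By Lemma 6, the expected number of oracle calls is at most

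$$\bar N=N'T_j+2^{15}nK=O\big(2^{13j}\sqrt\kappa+K\sqrt S+nK\big).$$

By Lemma 6 and Markov's inequality, the probability of more than $K'$ incorrect steps is at most $1/9$. So is the probability of more than $9\bar N$ oracle calls. If at most $K'$ steps are incorrect, the final draw fails with probability less than $1/9$, by Theorem 1. Thus the method, stopped after $9\bar N$ calls, succeeds with probability at least $2/3$. □

## 4 Lower complexity bound

Let $N^*$ be the least number of calls that suffices to solve (1.1) with a $(\delta,L,K)$-oracle in the Euclidean case, for every dimension and every feasible set.

For $K=0$ we use the classical bounds [14], in the version for randomized methods of [16, Theorem 2.4]. In sufficiently high dimension, a method that makes $N$ exact calls and succeeds with probability $2/3$ must satisfy:

- $1+N=\Omega(\sqrt{LR^2/\epsilon})$ for convex functions with $L$-Lipschitz gradient and a minimizer within distance $R$ of the start;
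- $1+N=\Omega(G^2R^2/\epsilon^2)$ for $G$-Lipschitz convex functions on a ball of radius $R$.

**Theorem 4** $N^*=\Omega\big(\sqrt\kappa+\sigma^2+K(1+\sigma)\big)$.

*Proof.* We first show that

$$N^*\ge\frac{(K+1)(1+\sigma)}{12}.\tag{4.1}$$

If $\sigma>2$, put $q=\lceil\sigma\rceil-1$ and $G=\sqrt{L\delta}$. Otherwise put $q=2$ and $G=3\epsilon/R$. In both cases $q\ge\max\{2,(1+\sigma)/2\}$ and $GR/q>\epsilon$.

Let $Q$ be the ball of radius $R$ around $x_0=0$ in $\mathbb R^q$. Define

$$\ell_k(x)=G\Big(x^{(k)}-\frac1q\sum_{l=1}^qx^{(l)}\Big),\qquad f_i=\max_{k\ne i}\ell_k.$$

Let $k(x)$ be the first index that maximizes $\ell_k(x)$ over all $k$. The functions $\ell_k$ sum to zero, so $f_i(x)\ge0$ unless $i=k(x)$. At $R$ times the $i$-th unit vector, $f_i$ equals $-GR/q<-\epsilon$. Thus $x$ can be an $\epsilon$-solution for $f_i$ only if $k(x)=i$.

A piece $\ell_k$ of $f_i$ that is active at $y$ is a correct answer at $y$. For $q=2$ this holds because $f_i$ is affine. For $\sigma>2$, it follows from

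$$0\le f_i(x)-\ell_k(x)\le\sqrt2G\|x-y\|\le\frac L2\|x-y\|^2+\delta.$$

For the objective $f_i$, let the oracle answer $\ell_{k(y)}$ at each query $y$, until the $(K+1)$-st query with $k(y)=i$. From that query on, it answers correctly. Only queries with $k(y)=i$ can receive a faulty answer, so this is a $(\delta,L,K)$-oracle.

Consider a method limited to $N$ calls, and fix its random draws. Its *reference run* is the run in which every answer is $\ell_{k(y)}$. At most $N/(K+1)$ indices occur as $k(y)$ more than $K$ times in this run. For every other index $i$, the run on $f_i$ coincides with the reference run, whose output is an $\epsilon$-solution for at most one index.

Averaging over $i$ and over the random draws gives

$$\frac23\le\frac1q\Big(\frac N{K+1}+1\Big).$$

Hence $N\ge(K+1)(2q/3-1)\ge(K+1)q/6$, which proves (4.1). In particular, $N^*\ge1$.

Exact answers for a function with $L$-Lipschitz gradient satisfy (1.2). So do exact answers with subgradients of norm at most $\sqrt{L\delta/2}$ for a function with that Lipschitz constant. The two classical bounds therefore give $N^*=\Omega(\sqrt\kappa+\sigma^2)$. □

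**Remark 2** A one-sided oracle also forces more than $K$ calls. Use the two affine functions of the case $q=2$, $G=3\epsilon/R$, and let the first $K$ answers be a constant lying below both on $Q$. Together with the classical bounds, this shows that Theorem 2 is optimal in the Euclidean case for all parameters.

## 5 Comparison with existing methods

Write $N_0=\sqrt\kappa+\sigma^2+K(1+\sigma)$.

**Corollary 2** For all parameters,

$$\Omega(N_0)\le N^*\le N_0\exp\big(O(\sqrt{\ln2\kappa})\big).$$

For every fixed $\eta>0$, we have $N^*=\Theta(N_0)$, with constants depending only on $\eta$, in each of the following cases:

1. $\sigma\ge\kappa^\eta$;
2. $K\le\kappa^{1/2-\eta}$;
3. $K\ge\kappa^{1/2+\eta}$ and $\sigma\le\kappa^{-\eta}$.

*Proof.* The lower bound is Theorem 4. The upper bounds follow from Theorem 3.

For the general bound, take $j=\lceil\sqrt{\ln2\kappa}\rceil$. In cases 1 and 2, take $j=\lceil1/(2\eta)\rceil$. Then $\kappa^{1/(2j)}K$ is at most $K\sigma$ or $\sqrt\kappa$, respectively. In case 3, take $j=1+\lfloor\eta\log_2\kappa/16\rfloor$. Then $2^{16j}\le2^{16}\kappa^\eta$ and $\kappa^{1/(2j)}\le2^{8/\eta}$. □

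The comparison with [4] has two regimes.

- **Intermediate regime, $\sigma^2\ge\sqrt\kappa$.** This condition reads $(\epsilon/\delta)^3\le LR^2/\delta$. Up to a constant, it is the range in which the IGM improves on both the gradient and the fast gradient method. Here $N^*=\Theta(M_\epsilon+K\sqrt{M_\epsilon})$ for every $K$. The complexity of [4] is thus retained exactly when $K=O(\sqrt{M_\epsilon})$.
- **Fast regime, $\sigma^2<\sqrt\kappa$.** For fixed $\eta>0$, the complexity $O(\sqrt\kappa)$ is retained for $K\le\min\{\kappa^{1/2-\eta},\sqrt\kappa/\sigma\}$, and the second restriction is necessary up to a constant. For $\delta=0$, Theorem 3 gives both $O_\eta(\sqrt\kappa+\kappa^\eta K)$ and $O_\eta(\kappa^{1/2+\eta}+K)$. Majority voting gives only $O((K+1)\sqrt\kappa)$.

These are oracle complexity results, and the constants of Section 3 are far too large for practical use. Unlike the switching policy of [4], the methods need a bound $R$ as input, and they are randomized when $K>0$.

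The subpolynomial gap outside the three cases of Corollary 2 is not closed here. In particular, we do not know whether $O(\sqrt\kappa)$ calls suffice when $\delta=0$ and $K$ is of order $\sqrt\kappa$.
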